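\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Threshold for Lipschitz Finite-Dimensional Reduction\\ in a Class of Neutral Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the classical neutral delay equation of a lossless transmission line terminated by a tunnel diode with a dissipative polynomial characteristic $g$ of degree at least three. Let $\tau$ be the delay and $q$ the reflection coefficient, where $0<|q|<1$ and a countable set of values with $|q|>1/2$ is excluded. We prove that every orbit leading from another equilibrium to an equilibrium $v_*$ with $\tau g'(v_*)>\ln(1/|q|)$ has infinite Assouad dimension. If such an orbit exists, the global attractor has no bi-Lipschitz embedding into a Euclidean space, and there is no inertial manifold of any dimension. For a bistable cubic characteristic, under either of two explicit weak coupling conditions, the threshold is exact. The attractor is then a rectifiable arc. Up to the threshold it is bi-Lipschitz equivalent to a segment and its dynamics is that of a Lipschitz ODE. Beyond the threshold its Assouad dimension is infinite. Thus Lipschitz finite-dimensional reduction fails at every point of an open set of parameters of a standard model. The proof computes the amplitudes of the high modes of a connecting orbit from its singularities in complex time.
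\end{abstract}

\tableofcontents

\section{Introduction}

We first fix the equation and say what finite-dimensional reduction means for it. The results and their history follow. The letters $C,c$ denote positive constants that may change from line to line, and $f_1\asymp f_2$ means $cf_2\le f_1\le Cf_2$.

Let $\alpha>0$, $\tau>0$ and $0<|q|<1$. Let $g$ be a real polynomial of odd degree $d\ge3$ with leading coefficient $g_d>0$. These assumptions stand throughout. We study the scalar neutral equation
\begin{equation}\label{eq:main}
\frac{d}{dt}\bigl[x(t)-qx(t-\tau)\bigr]=-\alpha\bigl[x(t)+qx(t-\tau)\bigr]-g\bigl(x(t)-qx(t-\tau)\bigr).
\end{equation}
Put $v(t)=x(t)-qx(t-\tau)$ and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$. As in the work of M.M.~Anikushin \cite{An}, the state is $U(t)=(v(t),x_t)$ and the spaces are
\[
\HH=\R\times L_2(-\tau,0),\qquad \EE=C([-\tau,0]),
\]
where $\EE$ is embedded into $\HH$ by $\phi\mapsto(\phi(0)-q\phi(-\tau),\phi)$. Equation \eqref{eq:main} generates a semiflow in $\HH$ with a compact connected global attractor $\A\subset\EE$ (see Subsection \ref{sub:attr}). We let $\XX$ stand for either $\HH$ or $\EE$. Metric statements about $\A$ hold for both choices unless a norm is specified.

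By a \emph{Lipschitz manifold} we mean a subset of $\XX$ that is locally bi-Lipschitz equivalent to relatively open subsets of a closed half-space of some $\R^n$. Of an \emph{inertial manifold} we use only that it is a Lipschitz manifold containing $\A$. We say that \eqref{eq:main} has a \emph{Lipschitz inertial form} if there are a bounded linear map $\Pi\colon\HH\to\R^n$, bi-Lipschitz on $\A$, and a globally Lipschitz vector field $f$ on $\R^n$ such that $\frac{d}{dt}\Pi U(t)=f(\Pi U(t))$ for all trajectories in $\A$.

The \emph{Assouad dimension} $\dim_A$ of a metric space is the infimum of those $s$ for which every ball of radius $R$ can be covered by $C(R/r)^s$ balls of radius $r$, for all $0<r<R$. It is monotone, stable under finite unions, invariant under bi-Lipschitz maps, and equal to $n$ for $\R^n$ (see \cite{Rob}). Hence $\dim_A\A<\infty$ whenever $\A$ lies in a Lipschitz manifold or there is a Lipschitz inertial form.

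We use the notation
\[
\sigma=\frac{\ln|q|}{\tau}<0,\qquad \mu=\frac1{d-1},\qquad \varepsilon=\frac{2\alpha|q|}{1-|q|},
\]
\[
P(z)=g(z)+\alpha z,\qquad G(z)=g(z)+\alpha\frac{1+q}{1-q}\,z .
\]
The number $\sigma$ is the exponent of the difference operator, denoted by $a_D$ in \cite{An}. The equilibria are the states $U_*=(v_*,v_*/(1-q))$ with $G(v_*)=0$. We call $U_*$ \emph{steep} if
\begin{equation}\label{eq:steep}
\tau g'(v_*)>\ln\frac1{|q|},\qquad\text{that is,}\qquad g'(v_*)+\sigma>0 .
\end{equation}
A steep equilibrium is exponentially stable. The next assumption excludes only countably many $q$, and no rational ones.
\begin{description}
\item[(Q)] Either $|q|\le1/2$, or $q$ is not an algebraic integer.
\end{description}

\begin{theorem}\label{th:main}
Assume \textup{(Q)}. Let $U(\cdot)$ be a nonconstant complete trajectory of \eqref{eq:main} that tends to an equilibrium as $t\to-\infty$ and to a steep equilibrium $U_*$ as $t\to+\infty$. Then the following holds.
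\begin{enumerate}
\item[1)] There is $c_*>0$ such that $|U(t)-U_*|_{\HH}\asymp t^{\mu/3-1/4}\exp(\sigma t-c_*t^{1/3})$ for large $t$.
\item[2)] There is $c>0$ such that, for all large $T$, the arc $U([T,T+\tau])$ contains at least $cT^{1/12}$ points whose mutual distances are at least $c$ times the diameter of this arc.
\item[3)] Every neighbourhood of $U_*$ in $\A$ has infinite Assouad dimension. In particular, $\A$ has no bi-Lipschitz embedding into any $\R^n$, and \eqref{eq:main} has neither an inertial manifold nor a Lipschitz inertial form.
\end{enumerate}
\end{theorem}

Connecting orbits are supplied by either of the following weak coupling conditions.
\begin{description}
\item[(W1)] $2\alpha\tau|q|<(1-|q|)^2$.
\item[(W2)] There is $M>0$ such that, for real $z$, we have $|P(z)|>\varepsilon|z|$ whenever $|z|>M$, and $|P'(z)|>\varepsilon$ whenever $|P(z)|\le\varepsilon M$.
\end{description}
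Condition (W1) does not involve $g$. Condition (W2) does not involve $\tau$, and it holds for small $|q|$ if the real zeros of $P$ are simple.

\begin{corollary}\label{cor}
Assume \textup{(Q)} and one of \textup{(W1)}, \textup{(W2)}. If \eqref{eq:main} has at least two equilibria and one of them is steep, then $\dim_A\A=\infty$.
\end{corollary}

For a bistable cubic, steepness is the only obstruction.

\begin{theorem}\label{th:cubic}
Assume \textup{(Q)} and one of \textup{(W1)}, \textup{(W2)}. Let $d=3$ and let $G$ have three real zeros $v_1<v_2<v_3$, with corresponding equilibria $U_1,U_2,U_3$. Then $\A$ is a rectifiable simple arc, formed by these equilibria and two orbits leading from $U_2$ to $U_1$ and to $U_3$. Moreover, the following are equivalent:
\begin{enumerate}
\item[1)] $\tau\max\{g'(v_1),g'(v_3)\}\le\ln(1/|q|)$;
\item[2)] $\A$ is bi-Lipschitz equivalent to a segment;
\item[3)] equation \eqref{eq:main} has a Lipschitz inertial form;
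\item[4)] $\A$ is contained in a Lipschitz manifold;
\item[5)] $\dim_A\A<\infty$.
\end{enumerate}
\end{theorem}

In this setting the Hausdorff and box-counting dimensions of $\A$ equal $1$ on both sides of the threshold, and the phase portrait on $\A$ is the same. The Assouad dimension jumps from $1$ to $\infty$. Two examples explain the origin of the equation and the range of the assumptions.

\begin{example}[Transmission line]
Let $\mathsf u$ and $\mathsf i$ be the voltage and the current in a lossless line $0<z<l$. One end carries a source with resistance $R_0$, and the other a capacitor in parallel with a tunnel diode:
\[
L_0\mathsf i_t+\mathsf u_z=0,\quad C_0\mathsf u_t+\mathsf i_z=0,\quad (\mathsf u+R_0\mathsf i)|_{z=0}=E_0,\quad \bigl(C_1\mathsf u_t-\mathsf i+g_0(\mathsf u)\bigr)|_{z=l}=0 .
\]
This circuit was studied by R.K.~Brayton and W.L.~Miranker \cite{BM,Br}, and a cubic is the customary model for $g_0$. Put $Z=\sqrt{L_0/C_0}$. Integration along characteristics shows that $x(t)=\frac12(\mathsf u-E_0-Z\mathsf i)(l,t)$ solves \eqref{eq:main} with
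\[
q=\frac{Z-R_0}{Z+R_0},\qquad \tau=2l\sqrt{L_0C_0},\qquad \alpha=\frac1{ZC_1},\qquad g(v)=\frac{g_0(v+E_0)}{C_1}.
\]
Here $v=\mathsf u(l,\cdot)-E_0$, and the norm of $\HH$ is equivalent to the energy norm. So the results also concern a wave equation with a nonlinear dynamic boundary condition.
\end{example}

\begin{example}[Explicit thresholds]\label{ex:explicit}
Take $g(v)=v^3-2v$, $\alpha=1$ and $q=1/9$. Then $P(z)=z^3-z$ and $\varepsilon=1/4$. Condition (W2) holds with $M=\sqrt5/2$. Indeed, $|P'(z)|\le1/4$ gives $1/4\le z^2\le5/12$, and then $|P(z)|\ge7/24>\varepsilon M$. We have $G(z)=z^3-\frac34z$ and $g'(v_1)=g'(v_3)=1/4$. Therefore
\[
\dim_A\A=1\ \text{ for }0<\tau\le8\ln3,\qquad \dim_A\A=\infty\ \text{ for every }\tau>8\ln3 .
\]
For $g(v)=v^3-v$, $\alpha=1/3$ and $q=-1/3$, condition (W1) reads $\tau<2$, and the threshold is $\frac23\ln3$. Condition (W1), steepness, the presence of three simple zeros and the inequality $0<|q|<1/2$ all survive small perturbations. Hence $\dim_A\A=\infty$ on a nonempty open set of the parameters $\alpha,\tau,q$ and cubics $g$.
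\end{example}

Inertial manifolds for neutral equations were constructed by S.~Chen and J.~Shen \cite{CS} for small delays. They remark that the case of arbitrary delays is not understood. M.M.~Anikushin \cite{An,AnGeom} replaced smallness by a frequency inequality on a line $\Re p=-\nu$ with $-\nu>a_D$. For retarded equations, see also the recent gap criteria of G.~Buza and G.~Haller \cite{BH}. All these conditions are sufficient ones. After the usual cut-off of $g$, the results of \cite{CS,An} apply to \eqref{eq:main} for small $\tau$. The concluding section of \cite{An} points out that a failure of the frequency inequality often reflects the roughness of the method, and discusses changes of variables as a remedy. In the situation of Theorem \ref{th:main}, no choice of cones and no change of variables that is bi-Lipschitz on $\A$ can help, since the obstruction is a metric property of $\A$.

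The closest earlier work is that of X.~Mora and J.~Sol\`a-Morales \cite{MS} on damped wave equations. There all eigenvalues at a stable equilibrium lie on one vertical line, and a suitable perturbation of the nonlinearity moves a connecting orbit off every finite-dimensional invariant $C^1$-manifold. The idea that a connecting orbit may excite infinitely many stable modes is theirs. A spectrum on one line corresponds to equality in \eqref{eq:steep}, where by Theorem \ref{th:cubic} a Lipschitz reduction is still possible.

Lipschitz finite-dimensionality of limit dynamics was studied by A.V.~Romanov \cite{Rom}. Attractors that lie in no Lipschitz manifold were constructed by A.~Eden, V.~Kalantarov and S.~Zelik \cite{EKZ} for abstract parabolic equations, where counting separated points already serves as an obstruction. A.~Kostianko and S.~Zelik \cite{KZ} gave reaction-diffusion-advection systems without Lipschitz inertial forms; see also the survey \cite{Ze}. In those examples the nonlinearity is designed so that two trajectories approach each other faster than exponentially. In ours the equation is given in advance, and the flow on $\A$ is Lipschitz in both time directions. We are not aware of an earlier proof of non-embeddability for a standard polynomial model at every point of an open parameter set.

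The mechanism is as follows. At a steep equilibrium all eigenvalues lie to the left of the line $\Re p=\sigma$, and the one with frequency $\omega$ lies at distance about $\kappa\omega^{-2}$ from it. So higher modes decay more slowly. A connecting orbit is holomorphic in a strip of half-width $h$, and we show that it excites a positive proportion of the modes with amplitude of order $\omega^{\mu-1}e^{-h\omega}$. At time $T$ the dominant frequencies minimize $h\omega+\kappa T\omega^{-2}$. They are of order $T^{1/3}$, and about $T^{1/6}$ of them have comparable size. Such a wave packet has many well separated translates.

The main work is the lower bound for the amplitudes, which has to hold without perturbing the equation. Analyticity in time of solutions of delay equations goes back to R.D.~Nussbaum \cite{Nu}. Reading exponentially small quantities from complex singularities is familiar from the splitting of separatrices \cite{GL}, and complex-time blow-up of connecting orbits was studied for the heat equation by H.~Stuke \cite{St}. In our setting the contribution of the infinite future is controlled by a quadratic functional of the kind used in \cite{An}, taken exactly at the limiting exponent $a_D$.

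Section \ref{sec:linear} introduces this functional and expands trajectories in eigenmodes. Section \ref{sec:complex} describes the complex singularities of connecting orbits. Theorem \ref{th:main} is proved in Section \ref{sec:packet}. Corollary \ref{cor} and Theorem \ref{th:cubic} are proved in Section \ref{sec:cubic}. Section \ref{sec:disc} records what remains open.

\section{A quadratic functional at the essential exponent and modal expansions}\label{sec:linear}

\subsection{The functional and the global attractor}\label{sub:attr}

For complex $u$ and $\phi$ put
\[
V(u,\phi)=\frac12|u|^2+\alpha\int_{-\tau}^0e^{-2\sigma\theta}|\phi(\theta)|^2\,d\theta .
\]
This form is equivalent to the square of the norm of $\HH$.

\begin{lemma}\label{lem:energy}
Let $y$ be complex-valued and locally square integrable. Suppose that $u(t)=y(t)-qy(t-\tau)$ is absolutely continuous and $\dot u(t)+\alpha[y(t)+qy(t-\tau)]=f(t)$. Then $E(t)=V(u(t),y_t)$ satisfies, almost everywhere,
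\begin{equation}\label{eq:energy}
\dot E=2\sigma E-\sigma|u|^2+\Re(\bar uf).
\end{equation}
\end{lemma}
\begin{proof}
We have $\frac12\frac d{dt}|u|^2=\Re(\bar uf)-\alpha(|y(t)|^2-q^2|y(t-\tau)|^2)$. Since $e^{2\sigma\tau}=q^2$, the integral $I(t)=\int_{t-\tau}^te^{2\sigma(t-s)}|y(s)|^2ds$ satisfies $\dot I=|y(t)|^2-q^2|y(t-\tau)|^2+2\sigma I$. Now use $E=\frac12|u|^2+\alpha I$.
\end{proof}

Equation \eqref{eq:main} is the system
\[
\dot v(t)=-P(v(t))-2\alpha qx(t-\tau),\qquad x(t)=v(t)+qx(t-\tau).
\]
Its linear part generates a $C_0$-semigroup in $\HH$ (see \cite{BHS} and \cite[Section 4.1]{An}), and the nonlinearity $(v,\phi)\mapsto(-g(v),0)$ is smooth in $\HH$. Lemma \ref{lem:energy} with $y=x$ and $f=-g(v)$ gives $\dot E\le2\sigma E+C$. So solutions exist for all $t\ge0$ and there is a bounded positively invariant absorbing set. For trajectories in this set, $v$ is uniformly bounded in $W^{1,2}(t-\tau,t)$ for $t\ge\tau$, and
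\[
x_t=\sum_{k=0}^{n-1}q^kv_{t-k\tau}+q^nx_{t-n\tau}\qquad(t\ge n\tau).
\]
Hence the semiflow is asymptotically compact. It therefore has a compact connected global attractor $\A$, which is the union of all bounded complete trajectories \cite{Ha}. Along such a trajectory
\begin{equation}\label{eq:x}
x(t)=\sum_{k\ge0}q^kv(t-k\tau),
\end{equation}
and $v$ solves the closed equation
\begin{equation}\label{eq:v}
\dot v=-P(v)+\K v,\qquad (\K v)(t)=-2\alpha\sum_{k\ge1}q^kv(t-k\tau).
\end{equation}
The operator $\K$ has norm at most $\varepsilon$ in the supremum norm. Consequently $v$ and $x$ are smooth and all their derivatives are bounded on $\R$. For the difference of two trajectories in $\A$, Lemma \ref{lem:energy} gives $|\dot E|\le CE$, so that
\begin{equation}\label{eq:bilip}
|U(t)-\tilde U(t)|_{\HH}\le Ce^{C|t-s|}\,|U(s)-\tilde U(s)|_{\HH}\qquad\text{for all }t,s\in\R .
\end{equation}

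\subsection{Characteristic roots}\label{sub:roots}

Fix an equilibrium $U_*$ and put $\gamma=g'(v_*)$, $u=v-v_*$ and $y=x-v_*/(1-q)$. Then $u(t)=y(t)-qy(t-\tau)$ and
\begin{equation}\label{eq:y}
\dot u(t)+\gamma u(t)+\alpha[y(t)+qy(t-\tau)]=N(t),\qquad N=-\bigl(g(v_*+u)-g(v_*)-\gamma u\bigr).
\end{equation}
Here $N$ is a polynomial in $u$ without constant and linear terms. Identity \eqref{eq:energy} becomes
\begin{equation}\label{eq:energy2}
\dot E=2\sigma E-(\gamma+\sigma)|u|^2+\Re(\bar uN).
\end{equation}
In particular, a steep equilibrium is exponentially stable.

The eigenvalues of the linearization are the zeros of
\[
\Delta(p)=(p+\gamma+\alpha)-qe^{-p\tau}(p+\gamma-\alpha),
\]
and a simple zero gives a simple eigenvalue (see the resolvent formula in \cite[Section 4.1]{An}). For $\gamma=-\sigma$ the linear semigroup has growth bound $\sigma$, by \eqref{eq:energy2}. Changing $\gamma$ perturbs the generator by a bounded operator of rank one. So for every $\gamma$ the essential growth bound is at most $\sigma<0$, and exponential dichotomies are determined by the zeros of $\Delta$ \cite[Proposition IV.2.12, Theorem V.3.1]{EN}. The principle of linearized stability and the stable and unstable manifold theorems \cite{BV,CHT} thus apply in $\HH$.

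Let $\Lambda=\{\omega\in\R: e^{(\sigma+i\omega)\tau}=q\}$. This is an arithmetic progression with step $2\pi/\tau$. It is symmetric about $0$ and contained in $(\pi/\tau)\mathbb Z$.

\begin{lemma}\label{lem:roots}
1) If $\gamma+\sigma>0$, all zeros of $\Delta$ satisfy $-\gamma<\Re p<\sigma$. If $\gamma+\sigma<0$, they satisfy $\sigma<\Re p<-\gamma$. If $\gamma+\sigma=0$, they are simple and satisfy $\Re p=\sigma$.

2) Apart from finitely many, the zeros are simple and can be labelled $\lambda_\omega$, where $\omega\in\Lambda$ and $|\omega|$ is large. We have $\lambda_{-\omega}=\overline{\lambda_\omega}$ and, with $\kappa=2\alpha(\gamma+\sigma)/\tau$,
\begin{equation}\label{eq:asym}
\lambda_\omega=\sigma+i\omega+O(|\omega|^{-1}),\qquad \Re\lambda_\omega=\sigma-\kappa\omega^{-2}+O(\omega^{-4}),\qquad |\Delta'(\lambda_\omega)|\sim\tau|\omega| .
\end{equation}
\end{lemma}
\begin{proof}
The point $-\gamma-\alpha$ is not a zero. So the zeros are the solutions of $e^{p\tau}=q(p+\gamma-\alpha)/(p+\gamma+\alpha)$. Taking moduli, we get for $\xi=\Re p$
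\begin{equation}\label{eq:modulus}
e^{2(\xi-\sigma)\tau}=1-\frac{4\alpha(\xi+\gamma)}{|p+\gamma+\alpha|^2}.
\end{equation}
Thus $\xi-\sigma$ and $\xi+\gamma$ have opposite signs or both vanish, which locates the zeros. At a zero,
\[
\Delta'(p)=1-qe^{-p\tau}+\tau(p+\gamma+\alpha).
\]
If $\xi=\sigma=-\gamma$, the real part of this expression is at least $\tau\alpha>0$. This proves 1).

For large $|p|$ the equation says that $p=\sigma+i\omega+\tau^{-1}\operatorname{Log}\frac{p+\gamma-\alpha}{p+\gamma+\alpha}$ for some $\omega\in\Lambda$. The last term is $O(|p|^{-1})$ and its derivative is $O(|p|^{-2})$. Hence there is exactly one such zero for each large $|\omega|$, and the first formula in \eqref{eq:asym} holds. The third follows from the expression for $\Delta'$. Finally $|\lambda_\omega+\gamma+\alpha|^2=\omega^2+O(1)$. So \eqref{eq:modulus} gives first $\xi-\sigma=O(\omega^{-2})$ and then the second formula.
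\end{proof}

\subsection{Expansion of a converging trajectory}

Consider a bounded complete trajectory, in the notation \eqref{eq:y}. For $\beta<0$ we say that a function \emph{decays at rate} $\beta$ if it and each of its derivatives is $O(e^{\beta t})$ as $t\to+\infty$. We write $\hat N(p)=\int_{\R}e^{-pt}N(t)\,dt$ for the two-sided Laplace transform.

\begin{lemma}\label{lem:exp}
1) If $u(t)=O(e^{\beta t})$ as $t\to+\infty$ and $\sigma<\beta<0$, then $y$ decays at rate $\beta$.

2) Let $y$ decay at rate $\beta<0$. Then $\hat N$ is holomorphic for $2\beta<\Re p<0$, and $\hat N/\Delta$ has no poles with $\beta<\Re p<0$. Suppose that $2\beta<\beta'<\beta$, that $\beta'\ne\sigma$, and that $\Delta$ has no zeros with $\Re p=\beta'$. Then
\begin{equation}\label{eq:exp}
y(t)=\sum_{\Delta(\lambda)=0,\ \beta'<\Re\lambda\le\beta}\ \operatorname*{Res}_{p=\lambda}\frac{e^{pt}\hat N(p)}{\Delta(p)}+\mathcal R(t),
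\end{equation}
where $\mathcal R$ decays at rate $\beta'$. The residue at $\lambda_\omega$ is $c_\omega e^{\lambda_\omega t}$, where $c_\omega=\hat N(\lambda_\omega)/\Delta'(\lambda_\omega)=O(|\omega|^{-k})$ for every $k$.
\end{lemma}
\begin{proof}
1) The functions on $\R$ that are $O(\min\{1,e^{\beta t}\})$ form an algebra. Since $|q|e^{-\beta\tau}<1$, this algebra is preserved by $\K$ and by the operator in \eqref{eq:x}. We have $\dot u=-(P(v_*+u)-P(v_*))+\K u$. By induction, all derivatives of $u$, and hence of $y$, belong to the algebra.

2) All derivatives of $N$ are $O(\min\{1,e^{2\beta t}\})$. So $\hat N$ is holomorphic in the stated strip and decays faster than any power of $|p|$ in closed substrips. By \eqref{eq:y}, $\Delta\hat y=\hat N$ for $\beta<\Re p<0$, where $\hat y$ is holomorphic. Write the inversion formula for $y$ on a vertical line in this strip, and move the line to $\Re p=\beta'$ using the horizontal segments $\Im p=\omega+\pi/\tau$, $\omega\in\Lambda$. On these segments $qe^{-p\tau}$ is negative, so $|\Delta(p)|\ge|p|-C$. On the line $\Re p=\beta'$ we have $|\Delta|\ge c$, because there $|1-qe^{-p\tau}|\ge|1-e^{(\sigma-\beta')\tau}|>0$. The integral over this line is $\mathcal R(t)$, and it can be differentiated any number of times under the integral sign. The bound on $c_\omega$ follows from \eqref{eq:asym}.
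\end{proof}

\section{Singularities of connecting orbits in complex time}\label{sec:complex}

\subsection{The maximal strip}

\begin{lemma}\label{lem:strip}
Let $v$ be a nonconstant bounded real solution of \eqref{eq:v} on $\R$. There is $h\in(0,\infty)$ such that $v$ extends holomorphically to $S=\{|\Im t|<h\}$, is unbounded in $S$, and satisfies
\begin{equation}\label{eq:apriori}
|v(t)|+|(\K v)(t)|\le C(h-|\Im t|)^{-\mu}\qquad(t\in S).
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ be any complex solution of \eqref{eq:v} on $\R$ with $|w|\le B$. Since $\ddot w$ is bounded, the curve $\zeta\mapsto w(\cdot+\zeta)$, $\zeta\in\R$, solves the ODE $W'=-P(W)+\K W$ in the complex Banach algebra $C_b(\R)$. The right-hand side is a continuous polynomial map. So this solution extends to a holomorphic function of $\zeta$, bounded by $B+1$, in a disc whose radius $\delta$ depends only on $B$. Evaluating it at the points of $\R$, we see that $w$ has a bounded holomorphic extension to $|\Im t|<\delta$.

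Let $h$ be the supremum of those $H$ for which $v$ has a bounded holomorphic extension to $|\Im t|<H$. We have shown that $h>0$. By the identity theorem, \eqref{eq:v} holds in $S$. If $h<\infty$, then $v$ is unbounded in $S$: otherwise the previous paragraph, applied to $w=v(\cdot+is)$, would enlarge the strip.

Put $M(s)=\sup_{|\Im t|\le s}|v(t)|$ for $0\le s<h$. Choose $M_0\ge1$ such that $|P(z)|-\varepsilon|z|\ge\frac12g_d|z|^d$ for all complex $z$ with $|z|\ge M_0$. Suppose that $M(s)\ge M_0$ and $s+\delta<h$. Use \eqref{eq:v} at points where $|v|$ approaches $M(s)$, and then Cauchy's inequality:
\[
\tfrac12g_dM(s)^d\le\sup_{|\Im t|\le s}|\dot v(t)|\le\frac{M(s+\delta)}{\delta}.
\]
So for $\delta=4g_d^{-1}M(s)^{1-d}$, either $s+\delta\ge h$ or $M(s+\delta)\ge2M(s)$. We repeat this step. Since $M$ is finite on $[0,h)$, the steps must add up to at least $h-s$. Therefore
\[
h-s\le8g_d^{-1}M(s)^{1-d}\qquad\text{whenever }M(s)\ge M_0 .
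\]
If $h=\infty$, then $v$ is entire and bounded by $M_0$, hence constant. Thus $h<\infty$, and \eqref{eq:apriori} follows.
\end{proof}

\subsection{Blow-up points on the boundary}

Since $\mu\le1/2$, the bound \eqref{eq:apriori} is integrable along vertical lines. This allows us to treat the delay term as a perturbation up to the boundary of $S$. No continuation beyond $S$ is needed.

\begin{lemma}\label{lem:sing}
In Lemma \ref{lem:strip}, suppose also that $v(t)\to v_\pm$ as $t\to\pm\infty$ in $\R$. Put $b=(d-1)g_d$.

1) $v(t)\to v_\pm$ as $\Re t\to\pm\infty$, uniformly in $S$.

2) There are a finite nonempty set of points $t_j=r_j-ih$, $r_j\in\R$, and numbers $\epsilon_j$ with $\epsilon_j^{d-1}=1$ such that, with the principal branch of the power,
\begin{equation}\label{eq:profile}
v(t)=\epsilon_j\bigl(b(t-t_j)\bigr)^{-\mu}(1+o(1))\qquad\text{as }t\to t_j\text{ in }S,
\end{equation}
and
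\begin{equation}\label{eq:global}
|v(t)|\le C\Bigl(1+\sum_j|t-t_j|^{-\mu}\Bigr)\qquad\text{for }-h<\Im t\le0 .
\end{equation}
\end{lemma}
\begin{proof}
1) Fix $\eta\in(0,1)$ and put $B=1+\max|v_\pm|$. With $C$ from \eqref{eq:apriori}, choose $\delta\in(0,h)$ such that
\[
\delta\max_{|z|\le B}|P(z)|+C\int_0^\delta s^{-\mu}ds<\eta/2 .
\]
By Vitali's theorem, $v(\cdot+T)\to v_\pm$ locally uniformly in $S$ as $T\to\pm\infty$. Hence $|v(t)-v_\pm|<\eta/2$ if $|\Im t|\le h-\delta$ and $\pm\Re t$ is large. Integrate \eqref{eq:v} vertically from $|\Im t|=h-\delta$ towards the boundary. As long as $|v|\le B$, the value of $v$ changes by less than $\eta/2$. So $|v|$ never reaches $B$, and $|v-v_\pm|<\eta$ on the whole vertical segment.

2) Call a point of the line $\Im t=-h$ \emph{singular} if $v$ is unbounded in each of its neighbourhoods. The singular points form a closed set, which is bounded by 1). It is nonempty by 1), because $v$ is unbounded in $S$ and $v(\bar t)=\overline{v(t)}$.

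Let $t_*$ be singular, and let $F$ be a primitive of $\K v$ in $S$. By \eqref{eq:apriori}, $F$ is bounded on bounded subsets of $S$. The function $w=v-F$ satisfies $\dot w=-P(w+F)$. In a half-disc $S\cap\{|t-t_*|<h\}$, the meromorphic function $z=w^{1-d}$ therefore satisfies
\begin{equation}\label{eq:z}
\dot z=(d-1)w^{-d}P(w+F)=b+O(|z|^\mu)\qquad\text{wherever }|z|\le1 .
\end{equation}
In particular $|\dot z|\le L$ at such points, for some $L>1/h$. Choose $t^{(k)}\to t_*$ in $S$ with $z(t^{(k)})\to0$, and let $t\in S$ satisfy $L|t-t_*|<1$. For large $k$, the modulus of $z$ cannot reach $1$ on the segment from $t^{(k)}$ to $t$. Letting $k\to\infty$, we obtain $|z(t)|\le L|t-t_*|$. Integration of \eqref{eq:z} from $t_*$ now gives
\[
z(t)=b(t-t_*)+O(|t-t_*|^{1+\mu}).
\]
Thus the $(d-1)$th power of $w(t)(b(t-t_*))^\mu$ tends to $1$. Half-discs are connected, so this function tends to a single root of unity. Since $F$ is bounded, \eqref{eq:profile} holds at $t_*$.

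It follows that singular points are isolated, so there are finitely many of them. Near every other boundary point $v$ is bounded. Together with 1), this gives \eqref{eq:global}.
\end{proof}

\section{High modes and the geometry of a connecting orbit}\label{sec:packet}

In this section the hypotheses of Theorem \ref{th:main} are in force, and we use the notation \eqref{eq:y} at the steep equilibrium. Thus $\gamma+\sigma>0$ and $\kappa>0$.

\subsection{Amplitudes of the high modes}

By \eqref{eq:x}, the function $y$ also extends to $S$, and \eqref{eq:y} holds on each horizontal line. For $|s|<h$ and real $t$ put $E_s(t)=V\bigl(u(t+is),y(t+is+\cdot)\bigr)$. By Lemma \ref{lem:sing} there is $R>1+\max|r_j|$ such that $|u|\le1$ and $|N|\le\frac12(\gamma+\sigma)|u|$ in $S\cap\{\Re t\ge R\}$. Integration of \eqref{eq:energy2} gives
\begin{equation}\label{eq:tail}
e^{-2\sigma t}E_s(t)+\frac{\gamma+\sigma}2\int_R^te^{-2\sigma r}|u(r+is)|^2dr\le e^{-2\sigma R}E_s(R)\qquad(t\ge R,\ |s|<h).
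\end{equation}
In particular $u(t)=O(e^{\sigma\Re t})$ as $\Re t\to+\infty$, uniformly in closed substrips of $S$.

Apply Lemma \ref{lem:exp} with $\sigma<\beta<\sigma/2$ and a suitable $\beta'\in(2\beta,\sigma)$. All zeros of $\Delta$ lie to the left of $\Re p=\sigma$, so any finite number of terms in \eqref{eq:exp} can be moved into the remainder. Thus, for some $\beta_0<\sigma$,
\begin{equation}\label{eq:series}
y(t)=\sum_{\omega\in\Lambda,\ |\omega|\ge\omega_0}c_\omega e^{\lambda_\omega t}+O(e^{\beta_0t})\qquad(t\to+\infty).
\end{equation}
Here $c_{-\omega}=\overline{c_\omega}$, and $\omega_0\ge2$ is so large that $\frac32\sigma\le\Re\lambda_\omega\le\sigma-\frac12\kappa\omega^{-2}$ for $|\omega|\ge\omega_0$.

\begin{lemma}\label{lem:coef}
Put $A(\omega)=\sum_j\epsilon_je^{-(\sigma+i\omega)r_j}$.

1) There is $C_*>0$ such that $|c_\omega|=C_*\,\omega^{\mu-1}e^{-h\omega}\bigl(|A(\omega)|+o(1)\bigr)$ as $\omega\to+\infty$ in $\Lambda$.

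2) There are $n$ and $c>0$ such that among any $n$ consecutive elements of $\Lambda$ there is one with $|A(\omega)|\ge c$.
\end{lemma}
\begin{proof}
1) Write $\lambda=\lambda_\omega$ and $s=-h+1/\omega$. In closed substrips of $S$, the function $e^{-\lambda t}N(t)$ decays exponentially as $\Re t\to\pm\infty$. Hence
\[
\hat N(\lambda)=e^{-i\lambda s}\int_{\R}e^{-\lambda r}N(r+is)\,dr,\qquad |e^{-i\lambda s}|=e^{s\Im\lambda}=e^{1-h\omega}(1+o(1)).
\]
Fix $\delta\in(0,1)$ such that the intervals $|r-r_j|<\delta$ are disjoint. We split the integral into three parts.

On the set where $r\le R$ and $|r-r_j|\ge\delta$ for all $j$, the function $N$ is bounded by \eqref{eq:global}. This set contributes $O(1)$.

For $r\ge R$ the integrand is at most $Ce^{-2\sigma r}|u(r+is)|^2$ in modulus. By \eqref{eq:tail}, this part is $O(E_s(R))$. Since $2\mu\le1$, estimate \eqref{eq:global} bounds the integral of $|v(\cdot+is)|^2$ over any interval of length $\tau$ by $C\ln\omega$. By \eqref{eq:x} and Minkowski's inequality, the same holds for $y(\cdot+is)$. So this part is $O(\ln\omega)$.

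For $|r-r_j|<\delta$ put $r=r_j+\zeta/\omega$, so that $r+is-t_j=(\zeta+i)/\omega$. Near $t_j$ we have $N\sim-g_dv^d$, while $d\mu=1+\mu$ and $\epsilon_j^d=\epsilon_j$. By \eqref{eq:profile},
\[
\omega^{-1-\mu}N(r+is)\to-g_db^{-1-\mu}\epsilon_j(\zeta+i)^{-1-\mu}
\]
for each $\zeta$. By \eqref{eq:global}, the left-hand side is dominated by $C|\zeta+i|^{-1-\mu}$. The factor $e^{-\lambda\zeta/\omega}$ is bounded for $|\zeta|<\delta\omega$ and tends to $e^{-i\zeta}$. By dominated convergence, the interval contributes
\[
-g_db^{-1-\mu}\epsilon_je^{-\lambda r_j}\,\omega^\mu\,(J+o(1)),\qquad J=\int_{\R}(\zeta+i)^{-1-\mu}e^{-i\zeta}d\zeta .
\]
Fourier inversion in the identity $\int_0^\infty\xi^\mu e^{-\xi}e^{i\zeta\xi}d\xi=\Gamma(1+\mu)(1-i\zeta)^{-1-\mu}$ gives $|J|=2\pi/(e\,\Gamma(1+\mu))\ne0$.

Finally, $e^{-\lambda r_j}=e^{-(\sigma+i\omega)r_j}+o(1)$, $\ln\omega=o(\omega^\mu)$ and $|\Delta'(\lambda)|\sim\tau\omega$. This proves 1).

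2) Group the $r_j$ modulo $\tau$. In the $l$th group write $r_j=\theta_l+k_j\tau$, where the $\theta_l\in[0,\tau)$ are distinct and the integers $k_j$ are distinct within the group. For $\omega\in\Lambda$,
\[
A(\omega)=\sum_lB_le^{-i\omega\theta_l},\qquad B_l=e^{-\sigma\theta_l}\sum_{j\text{ in group }l}\epsilon_jq^{-k_j}.
\]
Let $k$ be the largest $k_j$ in the group. If $B_l=0$, then $q$ is a root of the polynomial $\sum_j\epsilon_jX^{k-k_j}$. Its constant term and all its other nonzero coefficients are roots of unity. Hence $q$ is an algebraic integer, and also $1<\sum_{m\ge1}|q|^m$, that is, $|q|>1/2$. This contradicts (Q). So all $B_l$ are nonzero. The mean of $|A|^2$ over $n$ consecutive elements of $\Lambda$ is $\sum_l|B_l|^2+O(1/n)$, uniformly in their position, and 2) follows.
\end{proof}

\subsection{The wave packet}

For $T>0$ and $\omega\in\Lambda$ with $|\omega|\ge\omega_0$ put
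\[
a_\omega=c_\omega e^{\lambda_\omega T},\qquad \Omega=(2\kappa T/h)^{1/3},\qquad m=\Omega^{\mu-1}\exp\bigl(\sigma T-\tfrac32h\Omega\bigr).
\]

\begin{lemma}\label{lem:packet}
For large $T$,
\[
\sup_\omega|a_\omega|\le Cm,\qquad \sum_\omega|a_\omega|^2\asymp m^2\Omega^{1/2},\qquad \sum_\omega\frac{|a_\omega|}{|\omega|}\le Cm\Omega^{-1/2}.
\]
\end{lemma}
\begin{proof}
By symmetry we may consider $\omega>0$ only. Note that $\kappa T=h\Omega^3/2$ and that $|c_\omega|\le Ce^{-h\omega}$. For $\omega\le\Omega/4$ we have $(\Re\lambda_\omega-\sigma)T\le-h\Omega^3/(4\omega^2)\le-4h\Omega$. For $\omega\ge4\Omega$ we use $\Re\lambda_\omega<\sigma$. So the sum of $|a_\omega|$ over these two ranges is at most $Ce^{\sigma T-4h\Omega}\le Cme^{-h\Omega}$.

In the remaining range $\omega\asymp\Omega$ and $T\omega^{-4}=O(1/\Omega)$. Moreover,
\[
\Psi(\omega):=h\omega+\frac{\kappa T}{\omega^2}-\frac32h\Omega=\frac{h(2\omega+\Omega)}{2\omega^2}(\omega-\Omega)^2\asymp\frac{(\omega-\Omega)^2}{\Omega}.
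\]
By \eqref{eq:asym} and Lemma \ref{lem:coef}, we have $|a_\omega|\le Cme^{-\Psi(\omega)}$ throughout this range. Summing the Gaussian gives the three upper bounds. By the same lemma, at least $c\Omega^{1/2}$ of the frequencies with $|\omega-\Omega|\le\Omega^{1/2}$ satisfy $|a_\omega|\ge cm$. This gives the lower bound.
\end{proof}

A function with no dominant Fourier coefficient has many separated translates. We prove this by the double convolution familiar from Bogolyubov's argument for almost periodic functions. Write $\psi^s=\psi(\cdot+s)$.

\begin{lemma}\label{lem:translates}
Let $\psi(\theta)=\sum_{\omega\in\Lambda}a_\omega e^{i\omega\theta}$ be a nonzero absolutely convergent series. Let $\|\cdot\|$ be the supremum norm or the normalized $L_2$-norm over an interval of length $\tau$. Then $[0,\tau]$ contains at least $\|\psi\|/(4\sup|a_\omega|)$ points $s_k$ such that $\|\psi^{s_k}-\psi^{s_l}\|\ge\|\psi\|/4$ for $k\ne l$.
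\end{lemma}
\begin{proof}
Functions with frequencies in $\Lambda$ are $\tau$-periodic or $\tau$-antiperiodic. So for them $\|\cdot\|$ equals the corresponding norm on the circle $\R/2\tau\mathbb Z$ with its normalized measure. On this circle consider the symmetric neighbourhood of zero
\[
B=\{s:\|\psi^s-\psi\|<\|\psi\|/4\},
\]
and put $\chi=\mathbf 1_B/|B|$. Then $\|\psi*\chi-\psi\|\le\|\psi\|/4$, and hence $\|\psi*\chi*\chi-\psi\|\le\|\psi\|/2$. If $\chi_\omega$ are the Fourier coefficients of $\chi$, Parseval's identity gives
\[
\tfrac12\|\psi\|\le\|\psi*\chi*\chi\|\le\sum_\omega|a_\omega||\chi_\omega|^2\le\frac{\sup|a_\omega|}{|B|}.
\]
Take a maximal set of points $s_k\in[0,\tau]$ with the required separation. The sets $s_k+B$ cover $[0,\tau]$, which has measure $1/2$. So there are at least $1/(2|B|)$ points.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $\psi(\theta)=\sum_{|\omega|\ge\omega_0}a_\omega e^{i\omega\theta}$, with the amplitudes of Lemma \ref{lem:packet}. Let $\|\cdot\|$ be the normalized $L_2$-norm if $\XX=\HH$ and the supremum norm if $\XX=\EE$. In both cases $\|\psi\|\ge cm\Omega^{1/4}$, and in the first case $\|\psi\|\asymp m\Omega^{1/4}$.

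For $|\theta|\le\tau$ we have $e^{\lambda_\omega\theta}=e^{(\sigma+i\omega)\theta}+O(1/|\omega|)$. Also $e^{\beta_0T}=o(m\Omega^{-1/2})$, because $\beta_0<\sigma$ and $\Omega=o(T)$. So \eqref{eq:series} and Lemma \ref{lem:packet} give
\begin{equation}\label{eq:approx}
y(T+\theta)=e^{\sigma\theta}\psi(\theta)+O(m\Omega^{-1/2})\qquad(|\theta|\le\tau).
\end{equation}
The error is $o(\|\psi\|)$. By the definition of $\Lambda$, the main term cancels in $u(T+s)=y(T+s)-qy(T+s-\tau)$ for $0\le s\le\tau$. Consequently
\begin{equation}\label{eq:size}
|U(T+s)-U_*|_{\XX}\asymp\|\psi\|\qquad(0\le s\le\tau).
\end{equation}
For $\XX=\HH$ and $s=0$ this is item 1), with $c_*=\frac32(2\kappa h^2)^{1/3}$.

Let $f_1,f_2$ be vectors of equal norm and let $\rho_1,\rho_2>0$. Then $|\rho_1-\rho_2|\,\|f_2\|\le\|\rho_1f_1-\rho_2f_2\|$, and therefore $\rho_1\|f_1-f_2\|\le2\|\rho_1f_1-\rho_2f_2\|$. We apply this to the translates $\psi^{s_k}$ from Lemma \ref{lem:translates}, with the factors $e^{\sigma s_k}\ge|q|$. By \eqref{eq:approx}, for $k\ne l$ and large $T$,
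\[
|U(T+s_k)-U(T+s_l)|_{\XX}\ge c\,\|e^{\sigma s_k}\psi^{s_k}-e^{\sigma s_l}\psi^{s_l}\|-o(\|\psi\|)\ge c\|\psi\| .
\]
By \eqref{eq:size}, the diameter of $U([T,T+\tau])$ is at most $C\|\psi\|$. The number of points is at least $\|\psi\|/(4\sup|a_\omega|)\ge c\Omega^{1/4}\ge cT^{1/12}$. This proves item 2).

In a space of finite Assouad dimension, the number of points of a bounded set that are separated by a fixed fraction of its diameter is bounded independently of the set. The arcs in item 2) lie in $\A$ and converge to $U_*$. Item 3) follows. \qed

\section{The threshold for weakly coupled bistable equations}\label{sec:cubic}

\subsection{Structure of the attractor and proof of Corollary \ref{cor}}

Under (W1) the argument below is the usual Popov multiplier estimate.

\begin{lemma}\label{lem:grad}
Assume \textup{(W1)} or \textup{(W2)}.

1) Every nonconstant bounded complete trajectory tends to two distinct equilibria as $t\to\pm\infty$.

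2) If $G'(v_*)>0$ at an equilibrium, then $\Delta$ has no zeros with $\Re p\ge0$. If $G'(v_*)<0$, it has exactly one such zero, which is simple and positive.
\end{lemma}
\begin{proof}
1) Put $\rho(s)=2\alpha\sum_{k\tau>s}q^k$ for $s\ge0$. This kernel decays exponentially, and $\int_0^\infty|\rho|\le\vartheta:=2\alpha\tau|q|/(1-|q|)^2$. Equation \eqref{eq:v} can be written as
\begin{equation}\label{eq:grad}
\dot v(t)=-G(v(t))+\int_0^\infty\rho(s)\dot v(t-s)\,ds .
\end{equation}
If $\dot v(t)\to0$ as $t\to\pm\infty$, then $G(v(t))\to0$. Since $G$ has finitely many zeros, $v$ then has limits $v_\pm$, and by \eqref{eq:x} the trajectory tends to the corresponding equilibria.

Assume (W1), so that $\vartheta<1$. Let $\Phi'=G$. Multiply \eqref{eq:grad} by $\dot v$ and integrate over $[t_1,t_2]$:
\[
(1-\vartheta)\int_{t_1}^{t_2}\dot v^2dt\le\Phi(v(t_1))-\Phi(v(t_2))+\frac12\int_0^\infty|\rho(s)|\int_{t_1-s}^{t_1}\dot v^2\,dt\,ds .
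\]
The right-hand side is bounded. So $\dot v\in L_2(\R)$, and $\dot v\to0$ at both ends because $\ddot v$ is bounded. Letting $t_1\to-\infty$ and $t_2\to+\infty$, we get $\Phi(v_-)>\Phi(v_+)$.

Assume (W2). Locally uniform limits of translates of $v$ are again bounded solutions. One of them has modulus $B=\sup|v|$ at $t=0$, and its derivative vanishes there. Its value $z$ at $t=0$ thus satisfies $|P(z)|\le\varepsilon|z|$, so $B\le M$. Hence $|\K v|\le\varepsilon M$ for every bounded solution. Let $I=\{z\in\R:|P(z)|\le\varepsilon M\}$. At a level $z\notin I$ the derivative of a bounded solution has the strict sign of $-P(z)$. So such a level is attained at most once, and it is crossed when attained.

A bounded solution with values in $I$ is constant. Indeed, it stays in one component of $I$, where $P'$ has a fixed sign and $|P'|\ge\varepsilon'>\varepsilon$. Its derivative $w$ is a bounded solution of $\dot w=-P'(v)w+\K w$. Variation of constants from $-\infty$ or from $+\infty$ gives $\sup|w|\le(\varepsilon/\varepsilon')\sup|w|$, so $w=0$.

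A limit of translates $v(\cdot+T)$ with $|T|\to\infty$ cannot cross a level outside $I$, since $v$ would then attain this level infinitely often. So all these limits are constants in $I$, and $\dot v\to0$ at both ends. A nonconstant $v$ crosses some level $z\notin I$ exactly once, so $v_-$ and $v_+$ lie on opposite sides of $z$.

2) For $\Re p\ge0$ we have
\[
\frac{\Delta(p)}{1-qe^{-p\tau}}=p+P'(v_*)+K(p),\qquad K(p)=2\alpha\sum_{k\ge1}q^ke^{-pk\tau},\qquad G'(v_*)=P'(v_*)+K(0).
\]
Under (W1), $|K(p)-K(0)|\le\vartheta|p|$, and we apply Rouch\'e's theorem in large half-discs with the comparison function $p+G'(v_*)$. Under (W2), $v_*\in I$, so $|K(p)|\le\varepsilon<|P'(v_*)|$. We then compare with $p+P'(v_*)$ and note that $P'(v_*)$ and $G'(v_*)$ have the same sign. A single zero is real by symmetry.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The steep equilibrium $U_*$ attracts one of its neighbourhoods. Since $\A$ is connected and is not a single point, this neighbourhood contains another point of $\A$. By Lemma \ref{lem:grad}, the complete trajectory through that point satisfies the hypotheses of Theorem \ref{th:main}.
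\end{proof}

\subsection{Proof of Theorem \ref{th:cubic}}

We have $G'(v_1)>0$, $G'(v_2)<0$ and $G'(v_3)>0$. By Lemma \ref{lem:grad} and Subsection \ref{sub:roots}, the equilibria $U_1$ and $U_3$ are exponentially stable, and $U_2$ is hyperbolic. The local unstable manifold of $U_2$ is a $C^1$-curve in $\HH$, and trajectories through its points satisfy
\begin{equation}\label{eq:unstable}
|U(t)-\tilde U(t)|_{\HH}\le Ce^{ct}|U(0)-\tilde U(0)|_{\HH}\qquad(t\le0).
\end{equation}
A nonconstant trajectory cannot issue from a stable equilibrium. So the nonconstant orbits in $\A$ are the two branches of the unstable manifold of $U_2$, and each ends at $U_1$ or $U_3$. Since $\A$ is connected, one branch ends at each of them. In view of \eqref{eq:bilip}, $\A$ is a simple arc.

Along the two branches, $\dot x$ and $\ddot x$ decay exponentially as $t\to+\infty$ by Lemma \ref{lem:exp}. They also do so as $t\to-\infty$, by \eqref{eq:unstable}, \eqref{eq:v} and \eqref{eq:x}. Thus $\A$ has finite length even in the norm of $C^1([-\tau,0])$. Let $\ell(U,\tilde U)$ be the length in this norm of the subarc joining $U$ and $\tilde U$.

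\begin{lemma}\label{lem:chord}
If neither $U_1$ nor $U_3$ is steep, then $\ell(U,\tilde U)\le C|U-\tilde U|_{\HH}$ for all $U,\tilde U\in\A$.
\end{lemma}
\begin{proof}
Since $\A$ is compact and has finite length, it suffices to prove the estimate near each point of $\A$.

\emph{Interior points.} A compact subarc that contains neither $U_1$ nor $U_3$ is the image of a piece of the local unstable manifold under some time-$T$ map. By \eqref{eq:bilip} it is bi-Lipschitz equivalent to a segment in the metric of $\HH$, and \eqref{eq:unstable} holds on it with a larger $C$. By \eqref{eq:x} and \eqref{eq:v},
\[
\|x_0-\tilde x_0\|_{C^1}\le C\sup_{t\le0}|v(t)-\tilde v(t)|\le C|U(0)-\tilde U(0)|_{\HH}.
\]
So the two metrics are equivalent on the subarc, and the estimate holds there.

\emph{Endpoints.} Let $U(t)\to U_*\in\{U_1,U_3\}$ be one of the branches, in the notation \eqref{eq:y}. We shall find a function $m(t)>0$ such that, for large $t$ and all $\delta>0$,
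\begin{equation}\label{eq:two}
\|\dot y_{t+\delta}\|_{C^1}\le Cm(t)e^{-c\delta},\qquad |U(t+\delta)-U(t)|_{\HH}\ge c\,m(t)\min\{1,\delta\}.
\end{equation}
The first inequality gives $\ell(U(t),U(t+\delta))\le Cm(t)\min\{1,\delta\}$. The second then gives the required estimate, and the limit $\delta\to\infty$ covers $U_*$ itself.

Suppose first that $\gamma+\sigma<0$. By Lemma \ref{lem:exp}, $y$ decays at some negative rate. Let $\beta_*$ be the infimum of such rates. By \eqref{eq:energy2}, $\dot E\ge2\sigma E$ for large $t$, and $E>0$ by \eqref{eq:bilip}. Hence $\beta_*\ge\sigma$. Choose $\beta\in(\beta_*,\beta_*/2)$. By Lemma \ref{lem:roots}, only finitely many zeros of $\Delta$ have $\Re p=\beta_*$, and there is $\beta'\in(2\beta,\beta_*)\setminus\{\sigma\}$ such that none have $\beta'\le\Re p<\beta_*$. By Lemma \ref{lem:exp}, $\hat N/\Delta$ has no poles with $\beta_*<\Re p<0$, and
\[
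y=z+\mathcal R .
\]
Here $z$ is an exponential polynomial whose exponents have real part $\beta_*$, and $\mathcal R$ decays at rate $\beta'$. By the definition of $\beta_*$, we have $z\not\equiv0$.

The translates of $z$ span a finite-dimensional space, on which the norms of $L_2(-\tau,0)$ and $C^2([-\tau,0])$ are equivalent. On this space the differentiation operator $\partial$ has its spectrum on the line $\Re p=\beta_*<0$. Therefore
\[
\|e^{\delta\partial}\|\le Ce^{-c\delta},\qquad \|(e^{\delta\partial}-\mathrm{Id})^{-1}\|\le C/\min\{1,\delta\}\qquad(\delta>0),
\]
and $m(t)=\|z_t\|_{L_2}$ satisfies $e^{\beta't}=o(m(t))$. For the remainder we have $\|\dot{\mathcal R}_{t+\delta}\|_{C^1}\le Ce^{\beta'(t+\delta)}$ and $\|\mathcal R_{t+\delta}-\mathcal R_t\|_{L_2}\le Ce^{\beta't}\min\{1,\delta\}$. These estimates give \eqref{eq:two}.

Now let $\gamma+\sigma=0$. By \eqref{eq:energy2}, $\dot E=(2\sigma+o(1))E$, so $u=O(e^{\beta t})$ for every $\beta>\sigma$. Apply Lemma \ref{lem:exp} with $\sigma<\beta<\sigma/2$ and $2\beta<\beta'<\sigma$. All zeros of $\Delta$ are simple and lie on $\Re p=\sigma$, and the coefficients $c_\omega$ decay rapidly. Hence $y$ decays at rate $\sigma$. This is the first inequality in \eqref{eq:two} with $m(t)=e^{\sigma t}$.

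For the second, apply Lemma \ref{lem:energy} to $y(\cdot+\delta)-y$, and let $E^\delta(t)=V(U(t+\delta)-U(t))$. The divided difference of $g$ between $v(t)$ and $v(t+\delta)$ is $-\sigma+O(e^{\sigma t})$, uniformly in $\delta>0$. Thus $\dot E^\delta\ge(2\sigma-Ce^{\sigma t})E^\delta$ for $t\ge0$, and so $E^\delta(t)\ge ce^{2\sigma t}E^\delta(0)$. Finally $E^\delta(0)\ge c\min\{1,\delta\}^2$, because $\dot U(0)\ne0$, $U(\delta)\ne U(0)$ for $\delta>0$, and $U_*\ne U(0)$.
\end{proof}

We can now prove the equivalences. Assume 1). By Lemma \ref{lem:chord}, the distance $\ell$ and the metrics of $\HH$, $\EE$ and $C^1$ are all equivalent on $\A$. So the parametrization by arc length is bi-Lipschitz, which is 2).

To obtain 3), divide $[-\tau,0]$ into $n$ equal intervals, and let $\Pi(v,\phi)\in\R^n$ list the mean values of $\phi$ over them. If $U,\tilde U\in\A$ have histories $\phi,\tilde\phi$, then
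\[
\|\phi-\tilde\phi\|_{\EE}\le|\Pi(U-\tilde U)|+\frac\tau n\|\phi-\tilde\phi\|_{C^1}\le|\Pi(U-\tilde U)|+\frac{C}{n}\|\phi-\tilde\phi\|_{\EE}.
\]
So $\Pi$ is bi-Lipschitz on $\A$ for large $n$. The vector $\frac d{dt}\Pi U(t)$ consists of the mean values of $\dot x_t$. It is a Lipschitz function of $x_t$ in the $C^1$-norm, and hence a Lipschitz function of $\Pi U(t)\in\Pi\A$. Extending each component to a Lipschitz function on $\R^n$, we obtain a Lipschitz inertial form.

Item 2) implies 4), since $\A$ is then itself a Lipschitz manifold. Each of 3) and 4) implies 5), as noted in the Introduction. Finally, 5) implies 1) by Corollary \ref{cor}. \qed

\begin{remark}\label{rem:im}
In Theorem \ref{th:cubic} every trajectory converges in $\HH$ to an equilibrium. Indeed, an $\omega$-limit set other than $\{U_2\}$ meets the basin of $U_1$ or $U_3$. The convergence is exponential by hyperbolicity. So under 1) the attractor is an invariant one-dimensional Lipschitz manifold with boundary that attracts each trajectory exponentially in $\HH$.
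\end{remark}

\section{Discussion}\label{sec:disc}

The frequency method of \cite{An} works on vertical lines to the right of $a_D$. At a steep equilibrium of \eqref{eq:main} no spectrum is left there. Theorem \ref{th:main} shows that, under (Q), any orbit arriving from another equilibrium then rules out every Lipschitz reduction. Below the threshold of Theorem \ref{th:cubic} we obtain an inertial manifold only in the broad sense of Remark \ref{rem:im}. We do not claim that the frequency inequality holds, or that a normally hyperbolic manifold exists, up to the threshold.

Assumption (Q) is used once, in Lemma \ref{lem:coef}, to exclude cancellation between blow-up points that differ by multiples of $\tau$. We do not know whether such cancellation ever occurs. Convergence to an equilibrium as $t\to-\infty$ guarantees that the boundary of the maximal strip carries a finite nonempty set of blow-up points. Orbits issuing from periodic or chaotic sets are not covered, nor are non-polynomial characteristics.

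Finally, the number of separated points that we find in a ball of radius $r$ is a power of $\ln(1/r)$. This excludes bi-Lipschitz embeddings. Unlike the constructed examples of \cite{EKZ}, it does not exclude log-Lipschitz ones, and the optimal logarithmic correction for the transmission line remains to be found.

\end{document}
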